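# Repeated announcements to depth-bounded agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Puzzles such as the muddy children repeat one public announcement until it becomes false. For agents of unbounded depth, the outcome on a finite model is computable in polynomial time. We determine the complexity of this problem in the depth-bounded public announcement logic **DPAL** of Arthaud and Rinard. It depends on whether agents know their own depths, and on the largest number $r$ of announcements that an agent's depth can pay for.

If agents know their own depths, the problem is $r$-EXPSPACE-complete for every $r\ge2$, and TOWER-complete when $r$ is unbounded. If they need not, it is undecidable already for $r=2$. These lower bounds all hold for one fixed announcement, with two agents, three atoms and no depth atoms. For $r=1$, with the announcement part of the input, the problem is EXPTIME-complete in both settings.

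Finally, we consider planning for agents who know their own depths. It is decidable when the available announcements share one positive modal depth, and undecidable for two fixed announcements of different depths.

## 1 Introduction

Many epistemic protocols consist of a statement that is made again and again, such as "nobody knows yet whether they are muddy." The basic question about such a protocol is whether it ends. In public announcement logic (PAL), each round either deletes a state or changes nothing, so $n$ rounds settle the question on a model with $n$ states.

Arthaud and Rinard [2] introduced **DPAL** to describe agents with limited powers of higher-order reasoning. An agent has a depth in each state and spends part of it on each announcement. Once too little is left, it misses the announcement. They distinguish the *unambiguous depths* setting, in which agents know their own depths, from the general setting, and they bound the depths needed in the muddy children problem. We study repeated announcements on arbitrary finite models.

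One might expect depth bounds to simplify the question. Call $r$ the *budget* if no agent, in any state, can pay for more than $r$ announcements. After $r$ rounds, nobody in the actual state perceives anything further. However, an agent who misses an announcement considers it possible that it was never made, and that the others still have depth to spend. Its higher-order knowledge can therefore go on changing.

We show that this process can carry out very long computations, and we determine its power (Table 1).

| Budget | Unambiguous depths | Arbitrary depths |
|---|---|---|
| $0$ | in P | in P |
| $1$ | EXPTIME-complete | EXPTIME-complete |
| fixed $r\ge2$ | $r$-EXPSPACE-complete | undecidable ($\Sigma^0_1$-complete) |
| unbounded | TOWER-complete | undecidable ($\Sigma^0_1$-complete) |

*Table 1: Deciding whether a repeated announcement of positive depth reaches a goal, on finite models with at least two agents. The announced formula and the goal contain no announcement operators.*

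The upper bounds (Section 3) rest on the fact that, with unambiguous depths, an agent perceives an initial segment of the announcements made. The updated models are then trees of height $r$, up to bisimulation.

For the lower bounds, we view a model as a Boolean circuit that copies parts of itself in each round (Section 4). A single formula $\varphi^*$ evaluates all the circuits needed for the last two rows of Table 1, and the goal is just that $\varphi^*$ becomes false (Section 5). For undecidability, it suffices that one agent is initially unsure of its depth on one class of three states.

We also allow a choice among finitely many announcements. With unambiguous depths, decidability survives if they all have the same positive depth (Theorem 3.1). It fails for two fixed announcements of different depths (Theorem 5.4).

**Related work** Arthaud and Rinard [2] bound the complexity of model checking for **DPAL** formulas, in which the number of announcements is written out. To our knowledge, unbounded repetition has not been studied in this logic. Van Benthem [5] studies the limits of repeated announcements in PAL. Miller and Moss [10] prove that iteration makes PAL *satisfiability* undecidable, whereas our problem concerns one given finite model.

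Planning with general action models is undecidable for two **S5** agents, even without factual change [3] and with preconditions of modal depth one [1]. Iterating a single action model is Turing complete [8], and Lê Cong, Pinchinat and Schwarzentruber [9] obtain undecidability for one fixed action and a fixed goal with common knowledge. These reductions design the events and the agents' uncertainty about them. In **DPAL** we can only choose a sentence, and the agents' depths decide who perceives it.

The closest positive results are the following. Belardinelli and Rendsvig [4] treat attention as a resource. Their planning problem is undecidable in general, but decidable for a class of actions that reach a fixed point once attention stops being spent. That argument is unavailable here, since **DPAL** retains states in which nothing has been spent. Bolander, Burigana and Montali [6] bound the reasoning depth of the planner, rather than that of the agents in the model. Sadzik [13] proves stabilization for events in which the agents are ordered by how much they know.

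Our dichotomy resembles the one between hierarchical and incomparable information in games and distributed synthesis [11, 12, 7]. Here, incomparable information comes from an agent's uncertainty about itself. Gaining one exponential per level of nesting is an idea that goes back to Stockmeyer [16].

## 2 Repeated announcements

We recall the definitions from [2], for a finite set of agents $\mathcal A$.

**Definition 1.** A model $M=(S,\sim,V,d)$ has a set of states $S$, an equivalence relation $\sim_a$ for each agent, a valuation $V$, and a depth function $d:\mathcal A\times S\to\mathbb N$. It is *unambiguous* if $s\sim_a s'$ implies $d(a,s)=d(a,s')$.

The language $\mathcal H^\infty$ is built from atoms and the depth atoms $E_a^m,P_a^m$, using Boolean connectives and the operators $K_a,K_a^\infty$. The depth atoms state that $d(a,s)=m$ and $d(a,s)\ge m$ respectively. The operator $K_a^\infty$ is the usual **S5** operator. The formula $K_a\chi$ means $P_a^{d(\chi)}\wedge K_a^\infty\chi$, where $d(\chi)$ is the modal depth of $\chi$.

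The next definition is the update of [2, Definition 3], stated class by class. We identify each state with its negative copy.

**Definition 2.** Let $d(\varphi)=k$. The model $M\mid\varphi$ consists of $M$ together with a new *copy* of every state that satisfies $\varphi$. The copy of $s$ has the valuation of $s$. Agent $a$ has depth $d(a,s)-k$ there if $d(a,s)\ge k$, and depth $d(a,s)$ otherwise. For each $a$-class $C$ of $M$:

- if some $s\in C$ satisfies $\varphi$ and has $d(a,s)<k$, the copies of states of $C$ *join* $C$;
- otherwise they *split off* and form a new $a$-class.

The formula $\langle\varphi\rangle\psi$ holds at $s$ if $\varphi$ holds at $s$ and $\psi$ holds at the copy of $s$ in $M\mid\varphi$.

**Definition 3.** An instance of PLAN is a finite pointed model $(M,s)$, a finite set $\Phi\subseteq\mathcal H^\infty$ of formulas of positive depth, and a goal $\psi\in\mathcal H^\infty$. It asks whether
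$$(M,s)\models\langle\varphi_1\rangle\cdots\langle\varphi_t\rangle\psi$$
for some $t\ge0$ and $\varphi_1,\dots,\varphi_t\in\Phi$. REPEAT is the case $\Phi=\{\varphi\}$. If the answer is yes for the goal $\neg\varphi$, we say that $\varphi$ *eventually fails*.

When all formulas in $\Phi$ have depth $k$, the *budget* of $a$ at $s$ is $\beta(a,s)=\lfloor d(a,s)/k\rfloor$. The instance *has budget $r$* if all these numbers are at most $r$.

Both problems are in $\Sigma^0_1$, by enumerating sequences of announcements. Write $\exp_0(n)=n$ and $\exp_{i+1}(n)=2^{\exp_i(n)}$. The class $r$-EXPSPACE consists of the problems decidable in space $\exp_r(p(n))$ for a polynomial $p$. TOWER consists of those decidable in time $\exp_{e(n)}(1)$ for an elementary function $e$, and completeness for it refers to elementary reductions [14].

Our bisimulations preserve depths as well as valuations, so they preserve all formulas of $\mathcal H^\infty$.

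Let $M_t$ be the model at *time* $t$, that is, after $t$ announcements. *Round* $t$ leads from time $t-1$ to time $t$. We write a state of $M_t$ as $(s,\sigma)$, where $s\in S$ and $\sigma$ is the increasing sequence of rounds in which a copy was taken. The actual state at time $t$ is $(s,(1,\dots,t))$. Let $\sigma|_j$ be the prefix of $\sigma$ of length $\min(j,|\sigma|)$.

**Lemma 2.1.** *Suppose all announcements have depth $k\ge1$.*

1. *The depth of $a$ at $(s,\sigma)$ is $d(a,s)-k\min(|\sigma|,\beta(a,s))$.*
2. *If $(s,\sigma)\sim_a(s',\sigma')$, then $s\sim_a s'$.*
3. *If $s\sim_a s'$ and $a$ has budget $j$ throughout their class in $M$, then $(s,\sigma)\sim_a(s',\sigma')$ if and only if $\sigma|_j=\sigma'|_j$.*
4. *If the instance has budget $r$, then $(s,\sigma)\mapsto(s,\sigma|_r)$ is a bisimulation from $M_t$ onto its submodel of states with $|\sigma|\le r$.*

*Proof.* Items 1 and 2 follow directly from Definition 2.

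We prove item 3 by induction on time. Consider the class determined by a prefix $\tau$. If $|\tau|<j$, all its states have history $\tau$ and positive budget. Their copies in round $t$ split off, and have the new prefix $\tau t$. If $|\tau|=j$, all its states have budget zero. Their copies join the class, and still have prefix $\tau$.

For item 4, every budget is zero at a state with $|\sigma|\ge r$. A copy of that state thus has the same valuation, depths and classes as the state itself. Later updates do not change the relations between existing states. ∎

From now on we replace $M_t$ by the submodel in item 4. A *node* at time $t$ is an increasing sequence of at most $r$ rounds from $\{1,\dots,t\}$, and its *level* is its length. The nodes form a tree whose root is the empty sequence. In every round, each node of level less than $r$ gets one new child.

For budget $0$, item 4 shows that announcements change nothing. This gives the first row of Table 1.

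## 3 Upper bounds

**Theorem 3.1.** *Consider PLAN on unambiguous models, with all formulas in $\Phi$ of the same depth. For each fixed budget $r\ge1$ it is in $r$-EXPSPACE, and for unbounded budget it is in TOWER. A solvable instance with $n$ states and budget $r$ has a solution of length less than $\exp_{r+1}(n+3)$.*

*Proof.* Let $T$ be a tree of height at most $r$, with a label $X_v\subseteq S$ at each node and one marked node. Write $|v|$ for the level of $v$, and $v|_j$ for its ancestor of level $\min(j,|v|)$.

Define a model $M[T]$ on the pairs $(s,v)$ with $s\in X_v$. Valuations come from $M$, depths are as in Lemma 2.1(1), and
$$(s,v)\sim_a(s',v')\iff s\sim_a s'\ \text{ and }\ v|_{\beta(a,s)}=v'|_{\beta(a,s)}.$$
Form $T^\varphi$ by giving each node $v$ of level less than $r$ a new child, labelled
$$\{s\in X_v:(M[T],(s,v))\models\varphi\}.$$
If the marked node gets a new child, the mark moves to that child.

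Let $T_t$ be the tree of nodes at time $t$, where $X_\sigma$ is the set of $s$ such that $(s,\sigma)$ exists, and the node of the actual state is marked. By Lemma 2.1, $M_t=M[T_t]$. Announcing $\varphi$ next gives $T_{t+1}=T_t^\varphi$.

Call a map $f:T\to T'$ a *folding* if it preserves levels, parents, labels and markedness, and maps the children of each $v$ onto the children of $f(v)$. We claim that $(s,v)\mapsto(s,f(v))$ is then a bisimulation.

Valuations and depths are preserved, and the forth condition holds because $f(v|_j)=f(v)|_j$. For the back condition, suppose $(s,f(v))\sim_a(s',w)$ and let $j=\beta(a,s)$. If $|v|<j$, then $w=f(v)$ and we take $(s',v)$. Otherwise $w$ is in the subtree of $f(v|_j)$. It is therefore $f(v')$ for some $v'$ in the subtree of $v|_j$, and we take $(s',v')$. This proves the claim.

Consequently the new children of $v$ and $f(v)$ have equal labels, and $f$ extends to a folding $T^\varphi\to T'^\varphi$.

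Define the *type* of a node to be its label, its markedness, and the set of types of its children. Foldings preserve types. Merging siblings of equal type, from the bottom up, folds any tree onto a *reduced* tree, which is determined by the type of the root. Hence the reduced tree at time $t$ determines which formulas hold at the actual state. Together with the next announcement, it also determines the next reduced tree.

The number $N_h$ of possible types at level $r-h$ satisfies
$$N_0\le2^{n+1},\qquad N_{h+1}\le2^{n+1+N_h}.$$
By induction, $4N_h\le\exp_{h+1}(n+3)$. A shortest solution never repeats a reduced tree, so its length is less than $N_r$.

A reduced tree has at most $(r+1)N_{r-1}^r$ nodes. Evaluating formulas, updating and reducing take time polynomial in this number and the input size. For fixed $r$, we can thus guess a solution one announcement at a time in space $\exp_r$ of a polynomial, and Savitch's theorem applies. In general $r$ is at most exponential in the input size, which gives TOWER. ∎

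Budget one is too small for ambiguity to affect the complexity.

**Theorem 3.2.** *REPEAT with budget $1$ is in EXPTIME, on arbitrary finite models.*

*Proof.* The model $M_t$ consists of $S$ and a layer $X_u\times\{u\}$ for each round $u\le t$, where $X_u\subseteq S$. Let $J_u$ be the set of $(a,s)\in\mathcal A\times S$ such that $s$ satisfies $\neg K_a^\infty(\varphi\to P_a^k)$ at time $u-1$. This formula says that the copies of the $a$-class of $s$ join it. Call $(X_u,J_u)$ the *description* of layer $u$.

If $(a,s)\in J_u$, then $(s,u)$ lies in the $a$-class of $s$. Otherwise its $a$-class is $\{(s',u):s'\in X_u,\ s'\sim_a s\}$. Identifying layers with equal descriptions is therefore a bisimulation that fixes $S$.

It follows that the set of descriptions seen so far determines the next description. Once a description repeats, this set never changes again. From time $1$ on, the actual state is a fixed state of the first layer. It thus suffices to simulate $2^{n(1+|\mathcal A|)}+1$ rounds, where $n=|S|$, and each round adds at most $n$ states. ∎

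## 4 Models as circuits

We use two agents $a,b$ and three atoms $\mathit{in},\mathit{out},\mathit{inh}$. Define
$$\nu_0=\mathit{in}\wedge\neg\mathit{in},\qquad \nu_{i+1}=K_a\bigl(\mathit{in}\to K_b(\mathit{out}\to\neg\nu_i)\bigr),$$
$$\varphi_c=K_a\bigl(\mathit{inh}\to K_b(\mathit{out}\to\neg\nu_c)\bigr).$$
The formula $\varphi_c$ has size $O(c)$ and depth $k=2c+2$.

**Definition 4.** A *circuit* with budget $r\ge1$ has a finite set of *gates*. A *wire* is a pair $(g,j)$, with *source* gate $g$ and *scope* $0\le j\le r$. Each gate has a set of *input* wires and a set of *inhibitor* wires. The input connections must be acyclic, while inhibitors are unrestricted. The *rank* of a gate is $1$ if it has no inputs, and otherwise one more than the largest rank of the source of an input.

If all ranks are at most $c$, the circuit defines the following model, whose states we call *ports*. Each gate $g$ has an out-port on every wire $(g,j)$, an in-port on every input wire, and an inh-port on every inhibitor wire. A port satisfies just the atom that names its kind. Agent $a$ relates ports of the same gate, and has depth $rk+k-1$ everywhere. Agent $b$ relates ports on the same wire, and has depth $jk+k-1$ on wires of scope $j$.

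This model is unambiguous and has budget $r$. We announce $\varphi_c$ repeatedly. Depths never fall below $k-1$, so every $K$ in $\varphi_c$ behaves as $K^\infty$. In particular, the ports of a gate are always copied together. We say that $g$ is *present* at a node $\sigma$ if its ports have copies with history $\sigma$. By Lemma 2.1(3), these copies form one $a$-class.

We now define, by recursion on rank, when a present gate *fires*: it fires if none of its in-ports is live. A port is *live* if its $b$-class contains an out-port of a firing gate.

**Lemma 4.1.** *At every time, $\varphi_c$ holds at the ports of a present gate if and only if none of its inh-ports is live. A port at node $\sigma$ on the wire $(g,j)$ is live if and only if $g$ fires at some node $\sigma'$ with $\sigma'|_j=\sigma|_j$.*

*Proof.* By induction on $i$, the formula $\nu_i$ holds at a present gate of rank at most $i$ exactly when the gate fires. Indeed, by Lemma 2.1(2), the out-ports that $b$ relates to its in-ports belong to gates of rank at most $i-1$. Taking $i=c$ gives the first statement. The second is Lemma 2.1(3) for $b$. ∎

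Each of our circuits has a designated gate $\mathit{halt}$, and a gate $\mathit{stop}$ whose only inhibitor is $(\mathit{halt},0)$. The initial actual state is a port of $\mathit{stop}$. By Lemma 4.1,

$$\varphi_c\text{ eventually fails}\iff \mathit{halt}\text{ fires at some node at some time.}\tag{1}$$

We build circuits from the following four devices.

**Expressions.** A gate is *true* at a node if it is present and fires there. A gate without inhibitors is present at all nodes. With inputs of scope $r$, it computes the NOR of their sources at the same node. With the single input $(e,j)$, it computes $\neg\exists_j e$, where
$$\exists_j e\text{ is true at }\sigma\iff e\text{ is true at some }\sigma'\text{ with }\sigma'|_j=\sigma|_j.$$
We may thus form expressions from gates using negation, the operators $\exists_j$, and conjunctions and disjunctions of any arity. Each level of nesting adds at most $2$ to the rank.

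**Levels.** We say that $g$ is *copied when* $e$ if its only inhibitor is $(\neg e,r)$. Then $g$ is present at the child of $\sigma$ created in round $t+1$ exactly when $g$ is present at $\sigma$ and $e$ is true at $\sigma$ at time $t$.

Take gates $\ell_0,\dots,\ell_r$ without inputs, where $\ell_0$ is never copied and $\ell_{j+1}$ is copied when $\ell_j$. By induction, $\ell_j$ is true exactly at levels at most $j$. So $L_0=\ell_0$ and $L_j=\ell_j\wedge\neg\ell_{j-1}$ define the levels.

**Stamps.** For $j<r$, the *stamp* $[e]_j$ is a gate without inputs that is copied when $\neg L_j\vee e$. At a node of level $j+1$, it permanently records the value of $e$ at the parent just before the node was created. A stamp has rank $1$, whatever $e$ is, and $e$ may refer to the stamp itself.

**Latches.** For $j\le r-2$, let
$$\mathrm{prev}_j(e)=\exists_j\bigl(L_{j+1}\wedge[e]_j\wedge\neg\exists_{j+1}L_{j+2}\bigr).$$
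Among the children of a node of level $j$, only the newest is childless. At such a node, $\mathrm{prev}_j(e)$ therefore gives the value of $e$ one time step earlier, and is false if the node did not yet exist. Its rank is bounded by an absolute constant.

For $r\ge2$, the latches $\mathrm{prev}_0$ provide rewritable bits that can be read at every node. They are initially false. We obtain other initial values by storing complements.

The circuits in Theorems 5.2 and 5.3 will have ranks bounded by an absolute constant $c^*$. We set $\varphi^*=\varphi_{c^*}$.

## 5 Lower bounds

### 5.1 Unambiguous depths setting

**Theorem 5.1.** *Given a formula $\varphi$ and an unambiguous two-agent pointed model with budget $1$, it is EXPTIME-hard to decide whether $\varphi$ eventually fails.*

*Proof.* Take a deterministic one-tape machine running in exponential time. For a suitable $N=2^p$, with $p$ polynomial in the input length, write its run as $N$ configurations of $N$ symbols each. This gives a string $z_0\cdots z_{N^2-1}$. Each $z_i$ is computable in polynomial time from the input, the index $i$, and those of $z_{i-N-1},z_{i-N},z_{i-N+1}$ that exist.

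We make the stamps at the node created in round $u$ spell $(i,z_i)$, where $i=\min(u,N^2)-1$. The circuit detects time $0$ with $\neg\exists_0L_1$. At later times it finds the largest stored index, starting with the most significant bit and using one $\exists_0$ query over level $1$ per bit. It then computes the next index, retrieves the three earlier symbols by further such queries, and computes the next stamps.

Let $\mathit{halt}$ say that an accepting symbol is stored. The circuit has polynomial size, and hence polynomial maximal rank $c$. Now apply (1) to $\varphi_c$. ∎

From budget two on, each further announcement that agents can afford adds one exponential of space.

**Theorem 5.2.** *On unambiguous two-agent models, deciding whether the fixed formula $\varphi^*$ eventually fails is $r$-EXPSPACE-hard for every budget $r\ge2$, and TOWER-hard for unbounded budget.*

The proof uses machines that keep their memory in trees.

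**Definition 5.** A *store* of height $h\ge1$ and width $m$ is a finite rooted tree with nodes of level at most $h$. Only the nodes of level $h$ are called *leaves*, and each has a label in $\{0,1\}^m$.

A *test of level $h$* is a Boolean combination of equations "label $=x$". A *test of level $j<h$* is a Boolean combination of statements $\Diamond\theta$, meaning that some child satisfies $\theta$, where $\theta$ has level $j+1$. There are three instructions:

- $\mathrm{ask}(\theta)$ returns the value at the root of a test of level $0$.
- $\mathrm{grow}(\theta,y)$, for $\theta$ of level $j<h$, gives a new child to every node of level $j$ that satisfies $\theta$. If $j=h-1$, the child has label $y$. Otherwise $y$ is omitted.
- $\mathrm{erase}(y)$ removes all leaves labelled $y$.

A *store machine* consists of a deterministic multi-tape Turing machine, the *controller*, and finitely many stores. Each store starts as a single root, and its width may depend on the input length. The controller works on one tape at a time. Some of its states issue an instruction: the state fixes the store and the form of the instruction, and the strings $x,y$ are read from designated tapes. The *space* of the machine counts only the controller's tapes.

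Updates never remove a state, so we need *erase-free* stores, to which erase is never applied. Proposition A.2 in Appendix A shows that this restriction costs nothing: for $r\ge2$, every language in $r$-EXPSPACE is accepted by a polynomial-space store machine with erase-free stores of height at most $r$ and polynomial width.

*Proof of Theorem 5.2.* Take such a machine and an input. We modify the controller so that it idles for $r$ steps before each instruction, without changing its tapes. We then build a circuit with budget $r$ that simulates one step per round.

*The controller.* Latches $\mathrm{prev}_0$ hold its configuration, with one bit for each state, each head position, and each pair of a tape cell and a symbol. The next value of each bit is a polynomial-size disjunction of conjunctions of current bits, answers to ask instructions, and their negations. The gate $\mathit{halt}$ is the bit of the accepting state.

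*The stores.* Each store has its own gates. Fix one, of height $h$. For each test $\theta$ we define an expression $\widehat\theta$ below. Let $G_j$ be the disjunction of $q\wedge\widehat\theta$ over the states $q$ that issue a grow instruction to this store with a test $\theta$ of level $j$. Put
$$\mathit{mem}_0=\top,\qquad \mathit{mem}_{j+1}=[\mathit{mem}_j\wedge G_j]_j.$$
The nodes of level $j$ at which $\mathit{mem}_j$ is true represent the store's nodes of level $j$. Bit $i$ of a leaf's label is the stamp $[y_i]_{h-1}$, where $y_i$ is bit $i$ of the current instruction's argument. This executes grow correctly, provided that $\widehat\theta$ has the right value at that time.

*The tests.* Translate "label $=x$" as $\bigwedge_i([y_i]_{h-1}\leftrightarrow x_i)$, and write Boolean combinations in disjunctive normal form. For a statement $\Diamond\theta$ of level $j$, let
$$e=\exists_j\bigl(L_{j+1}\wedge\mathit{mem}_{j+1}\wedge\widehat\theta\bigr).$$
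Translate the statement as $e$ if $j=h-1$, and as $\mathrm{prev}_j(e)$ if $j\le h-2$. The latch is available because $h\le r$.

Suppose the store and the tapes are the same at times $t-i,\dots,t$. By induction on $i$, every translated test of level at least $h-1-i$ is correct at time $t$, at all store nodes of its level. The idle steps thus ensure that all tests are correct whenever an instruction is issued. An ask instruction reads $\widehat\theta$ at the root.

Every expression above has bounded nesting over stamps, levels and latches. All ranks are therefore bounded by a constant independent of the machine, the input and $r$. The circuit is computable in polynomial time, and by (1), $\varphi^*$ eventually fails exactly when the machine accepts.

For a problem in TOWER, an input $w$ is decided in space $\exp_r(|w|)$, where $r\ge2$ is an elementary function of $|w|$. By the last statement of Proposition A.2, the store machine and its space bound are elementary in $|w|$. The circuit's size is polynomial in that bound and in $r$, and at most exponential in the size of the program. The reduction is thus elementary. ∎

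Fix $r\ge2$ and apply this construction to a machine that counts through all strings of length $\exp_r(p)$ before accepting. We obtain models of size polynomial in $p$ on which $\varphi^*$ first fails after at least $\exp_{r+1}(p)$ rounds. The number of exponentials in the length bound of Theorem 3.1 is therefore optimal.

### 5.2 Ambiguous depths setting

An agent that is unsure of its depth can miss one announcement and perceive the next. We use this to make $a$ perceive the first round of a history $(u,v)$, while $b$ perceives only the second. Information can then pass between different subtrees.

**Theorem 5.3.** *On two-agent models with budget $2$, deciding whether $\varphi^*$ eventually fails is $\Sigma^0_1$-complete. This holds even if the initial depth of $a$ is constant, and that of $b$ is constant on every $b$-class except one class of three states.*

*Proof.* A *queue machine* has a finite control and a queue of bits, initially empty. Each control state either halts, appends a fixed bit, or removes the first bit and branches on its value, with a third branch for an empty queue. Such machines simulate Turing machines by rotating the tape through the queue, so their halting problem is $\Sigma^0_1$-complete (see [15]). We simulate a queue machine by a circuit with budget $2$ and one exceptional wire.

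*The exceptional wire.* Define
$$\mathit{odd}=\mathrm{prev}_0(\neg\mathit{odd}),\qquad \mathit{new}=\neg\exists_1L_2.$$
Then $\mathit{odd}$ is true exactly at odd times. Among the nodes of level $1$, only the newest satisfies $\mathit{new}$.

Add three gates, each with one port on a new wire $*$. These three ports form one $b$-class, and $*$ has source $\mathit{Send}$.

| Gate | Port on $*$ | Depth of $b$ at that port | Copied when |
|---|---|---|---|
| $\mathit{Send}$ | out-port | $3k-1$ | $(L_0\wedge\neg\mathit{odd})\vee(L_1\wedge\mathit{odd}\wedge\neg\mathit{new})$ |
| $\mathit{Recv}$ | in-port | $3k-1$ | $(L_0\wedge\neg\mathit{odd})\vee(L_1\wedge\mathit{odd}\wedge\mathit{new})$ |
| $\mathit{Jam}$ | port with no atom | $k-1$ | $L_0\wedge\neg\mathit{odd}$ |

The first statement of Lemma 4.1 still holds, since its proof does not use the scopes. The second still holds for all ordinary wires. The copying conditions above do not depend on $*$, so we can compute the $b$-classes of the ports on $*$ by induction on rounds. Call the class of the three original ports the *main class*.

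In an odd round $u$, only the three original ports are copied. One of them is the port of $\mathit{Jam}$, where $b$ has depth less than $k$. The three copies, at node $(u)$, therefore join the main class.

In the following round $u+1$, the copied ports are that of $\mathit{Recv}$ at $(u)$, and those of $\mathit{Send}$ at $(u')$ for odd $u'<u$. They all lie in the main class, and $b$ has depth $2k-1\ge k$ at each. Their copies therefore split off. Ports on $*$ at level $2$ are never copied.

Thus, for each odd $u$, there is from time $u+1$ on a class consisting exactly of the port of $\mathit{Recv}$ at $(u,u+1)$ and the ports of $\mathit{Send}$ at $(u',u+1)$ for odd $u'<u$. Moreover, $(u,u+1)$ is the only child of $(u)$ at which $\mathit{Recv}$ is present.

*The queue.* Latches at the root hold the control state. The machine executes one instruction at each even time and keeps its state at odd times. Let $\mathit{push}_x$ and $\mathit{pop}$ say that the time is even and the current instruction appends $x$ or removes a bit, respectively. Define
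$$\begin{aligned}
\mathit{letter}_x&=[\mathit{push}_x]_0,\\
\mathit{gone}&=[\mathit{pop}\wedge\mathit{head}]_1,\\
\mathit{queued}&=L_1\wedge(\mathit{letter}_0\vee\mathit{letter}_1)\wedge\neg\exists_1(L_2\wedge\mathit{gone}),\\
\mathit{head}&=\mathit{queued}\wedge\exists_1(L_2\wedge\mathit{Recv}).
\end{aligned}$$
Give $\mathit{Send}$ the single input $(\neg\exists_1\mathit{queued},2)$, and $\mathit{Recv}$ the single input $*$. The input connections are acyclic because $\mathit{gone}$ is a stamp.

The gate $\mathit{Send}$ fires at $(u',u+1)$ exactly when $(u')$ is queued. Only nodes $(u')$ with $u'$ odd can be queued. By our description of the classes, $\mathit{Recv}$ fires at $(u,u+1)$ exactly when no node $(u')$ with $u'<u$ is queued. At an even time, $(u,u+1)$ exists for every node $(u)$ with $u$ odd. Hence $\mathit{head}$ is then true exactly at the oldest queued node, if there is one.

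We conclude by induction that, at time $2i$, the queued nodes in order of creation spell the machine's queue after $i$ steps. Appending creates a newest queued node with the correct letter. Removing reads the first bit through $\exists_0(\mathit{head}\wedge\mathit{letter}_x)$, and gives the head a child stamped $\mathit{gone}$.

Let $\mathit{halt}$ be the disjunction of the halting states. All ranks are bounded by an absolute constant, and (1) completes the reduction. ∎

### 5.3 Announcements of two depths

An agent who knows its depth can also miss one announcement and perceive the next, if the second is shallower. The other hypothesis of Theorem 3.1 is therefore needed as well.

**Theorem 5.4.** *PLAN is $\Sigma^0_1$-complete on unambiguous two-agent models, for two fixed announcements, a fixed goal, and a fixed bound on all depths.*

*Proof.* Let $k=d(\varphi^*)$. Take the model of Theorem 5.3 and remove $\mathit{Jam}$. Give $b$ depth $4k-1$ at the two remaining ports on $*$. Replace every other depth $jk+k-1$ by $4jk+k-1$. Finally, give $\mathit{stop}$ two more ports: one on the wire $(\mathit{odd},0)$, satisfying a new atom $p$, and one on $(\neg\mathit{odd},0)$, satisfying a new atom $q$. They have the depths of their gate and wire, so the model is unambiguous.

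Let $\top_m$ be a tautology of depth $m$. The goal is $\neg\varphi^*$, and the announcements are
$$\begin{aligned}
\lambda&=\varphi^*\wedge K_a\bigl(p\to K_b(\mathit{out}\to\neg\nu_{c^*})\bigr)\wedge\top_{4k},\\
\mu&=\varphi^*\wedge K_a\bigl(q\to K_b(\mathit{out}\to\neg\nu_{c^*})\bigr)\wedge\top_{3k}.
\end{aligned}$$

For $j\le2$, a depth of $4jk+k-1$ pays for any $j$ of these announcements. What remains lies between $k-1$ and $3k-1$, and pays for no more. The proof of Lemma 2.1(3) therefore applies unchanged to $a$ and to the ordinary wires.

We show by induction that every executable sequence alternates $\lambda,\mu,\lambda,\dots$ and produces the same gates and classes as in Theorem 5.3, apart from $\mathit{Jam}$ and the two new ports. At the actual state, the middle conjuncts permit only $\lambda$ at even times and only $\mu$ at odd times. The permitted formula agrees with $\varphi^*$ at every state, so the same gates are copied as before.

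On the wire $*$, depth $4k-1$ is too small for $\lambda$. In odd rounds the copies thus join the main class and keep their depth. This depth suffices for $\mu$, so in even rounds the copies split off, with depth $k-1$. All depths remain at least $k-1$, and all depths at level $2$ are below $3k$. Hence the operators in $\varphi^*$ and in the middle conjuncts still behave as $K^\infty$, and the proof of Lemma 2.1(4) still applies. This completes the induction.

The goal is therefore reachable exactly when the queue machine halts. ∎

**Discussion** In Theorem 5.3, neither agent perceives anything in the actual state after the second round. Yet $\varphi^*$ has the form $K_a\chi$, with $\chi$ shallow enough for $a$ to know at all times, and $a$ stops knowing $\chi$ precisely when a given machine halts. This is consistent with the knowledge preservation property (KP) of [2], which covers only formulas about the agent itself. It shows that, in **DPAL**, a bound on the depth of what an agent knows gives no computable bound on how long that knowledge takes to change.

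**Conclusion** We have classified the complexity of repeating an announcement of positive depth on finite **DPAL** models. With unambiguous depths and budget $r\ge2$, the problem is $r$-EXPSPACE-complete. It becomes undecidable if one agent may be unsure of its depth, or if announcements of two different depths are available. We have not optimized the modal depth of $\varphi^*$, and we leave open the least depth at which undecidability occurs.

## A Proofs for store machines

The following lemma trades one level of height for an exponential in width, and removes erasure at the same time.

**Lemma A.1.** *In a store machine, a store of height $h$ and width $m$ can be replaced by an erase-free store of height $h+1$ and width $\log_2m+O(1)$, using $O(m)$ additional space.*

*Proof.* The nodes of level less than $h$ are kept. We represent the old leaves by nodes of level $h$, called *records*. A record *has* $\alpha$ if it has a child labelled $\alpha$. A grow instruction can *write* $\alpha$ on all records that satisfy a test.

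Let $q$ bound the number of strings mentioned in any test of the program. The new labels are
$$\mathit{bit}_1,\dots,\mathit{bit}_m,\quad \mathit{seen}_1,\dots,\mathit{seen}_m,\quad \mathit{tag}_1,\dots,\mathit{tag}_q,\quad \mathit{gen}_0,\ \mathit{gen}_1,\ \mathit{dead}.$$
They can be coded with $\log_2m+O(1)$ bits. A record *spells* the string whose bit $i$ is $1$ exactly when it has $\mathit{bit}_i$. It is *open* if it has neither $\mathit{gen}_0$ nor $\mathit{gen}_1$, and *valid* if it does not have $\mathit{dead}$.

The controller keeps a bit $\gamma$ and maintains this invariant between simulated instructions:

- No record is open.
- Every valid record has $\mathit{gen}_\gamma$, and has neither $\mathit{gen}_{1-\gamma}$ nor any $\mathit{seen}_i$.
- Below each node of level $h-1$, the valid records spell exactly the set of labels of that node's leaves in the simulated store.

Multiplicities do not matter, since tests cannot detect them.

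*Creating records.* We can create a record spelling $z$ below every node of level $h-1$ that satisfies a test. First, grow a child at each such node. Next, write on all open records the labels $\mathit{bit}_i$ with $z_i=1$, and any desired tags. Finally, close these records by writing a generation label on them.

*Sweeping.* A sweep replaces all valid records by fresh ones, and tags those that spell given strings $x_1,\dots,x_q$. Call a record *old* if it is valid when the sweep begins. Let $\mathit{cur}_0$ be the test "valid and has $\mathit{gen}_\gamma$". For $i\ge1$, let $\mathit{cur}_i$ be "valid and has $\mathit{seen}_i$". The sweep calls the following procedure on the empty string and then flips $\gamma$.

> $\mathrm{Visit}(z)$, where $|z|=i$:
>
> - If $i<m$, then for $\epsilon=0$ and $\epsilon=1$ in turn: write $\mathit{seen}_{i+1}$ on the records that satisfy $\mathit{cur}_i$ and whose bit $i+1$ is $\epsilon$, and call $\mathrm{Visit}(z\epsilon)$.
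> - If $i=m$, create a record spelling $z$ below every node that satisfies $\Diamond\mathit{cur}_m$. Give it generation $1-\gamma$ and each $\mathit{tag}_l$ with $x_l=z$. Then write $\mathit{dead}$ on all records that satisfy $\mathit{cur}_m$.

Fresh records satisfy no $\mathit{cur}_i$ during the sweep. The precondition of $\mathrm{Visit}(z)$ is that $\mathit{cur}_i$ holds exactly at the old records whose strings extend $z$, and that no record satisfies $\mathit{cur}_{i'}$ with $i'>i$. We claim that the call then kills exactly these old records, creates their replacements, and changes no other old record.

For $i=m$ this is immediate. For $i<m$, the first write establishes the precondition of $\mathrm{Visit}(z0)$. By induction, after that call no valid record has $\mathit{seen}_{i'}$ with $i'>i$, and the old records extending $z1$ are unchanged. The second write therefore establishes the precondition of $\mathrm{Visit}(z1)$, which proves the claim.

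The invariant gives the precondition of the initial call. The sweep thus restores the invariant, and afterwards a valid record has $\mathit{tag}_l$ exactly when it spells $x_l$. The recursion only needs to remember $z$, so it uses $O(m)$ space.

*Simulating instructions.* For $\mathrm{erase}(y)$, sweep and omit the creation step when $z=y$.

For an instruction with a test, first sweep with the strings $x_l$ of that test. Then translate the test. Replace "label $=x_l$" by "has $\mathit{tag}_l$", and restrict each $\Diamond$ of level $h-1$ to valid records. The translated test has the same value as the original at every node of its level, when that level is less than $h$.

An ask instruction, or a grow instruction of level less than $h-1$, is now executed with the translated test. A grow instruction of level $h-1$ with argument $y$ is executed by creating records of the current generation that spell $y$. The invariant is preserved in every case. ∎

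**Proposition A.2.** *For $r\ge2$, every language in $r$-EXPSPACE is accepted by a polynomial-space store machine whose stores are erase-free, of height at most $r$ and of polynomial width.*

*The construction is uniform in $r$. From a Turing machine using space $\exp_r(p)$, where $p$ is at least the input length, it produces a store machine whose construction time, space and widths are elementary in $r$, $p$ and the size of the given machine.*

*Proof.* For $i=r,r-1,\dots,0$, we construct a machine that uses space $O(\exp_i(p))$ and whose stores are erase-free, of height at most $r$ and of width $O(p)$. For $i=r$, take the given Turing machine with no stores.

To pass from $i\ge1$ to $i-1$, encode the controller's tapes as one array of bits. Its addresses have length $O(\exp_{i-1}(p))$. Keep the addresses of the bits equal to $1$ as the labels of a new store of height $1$. A bit is read by ask, set by grow, and cleared by erase. The new controller keeps only the head positions and the $O(p)$-bit strings needed for instructions to the other stores. It uses space $O(\exp_{i-1}(p))$, which also suffices to compute the new width.

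Now apply Lemma A.1 to the new store $\max(1,i-1)$ times. The store becomes erase-free, of height $\max(2,i)\le r$ and of width $O(p)$. The additional space is $O(\exp_{i-1}(p))$. This completes the step, and $i=0$ gives the first statement.

In total there are $O(r^2)$ transformations. Each enlarges the program polynomially, and the constants hidden in its bounds are polynomial in the size of the program to which it is applied. The final program and all constants are therefore elementary in $r$ and the size of the given machine. This gives the second statement. ∎
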